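\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\alph*)}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Ind}{\operatorname{Ind}}
\newcommand{\into}{\hookrightarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Size of $G$-Invariant Shallow Architecture Space\\ and the Cost of Searching It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow ReLU network can be made invariant under a finite orthogonal group $G$ in many inequivalent ways. Agrawal and Ostrowski classified the irreducible architectures and the network morphisms between them, and proposed to use this structure for neural architecture search (NAS). We determine how far that proposal can go. We first prove that in input dimension $m$ there are at most $C^m$ irreducible architectures, where $C$ is an absolute constant. Behind this is a theorem of Jordan type: a finite subgroup of $\mathrm{GL}_m(\CC)$, however large, has at most exponentially many orbit types. The largest possible number of architectures is $(\kappa+o(1))^m$ for a constant $\kappa>2$. We then prove that, for every $G$, each ranking of the architectures consistent with the morphisms is their ranking by loss on some dataset. On type 1 architectures, even the loss values can be prescribed. As a result, any search that minimizes a width-penalized loss by training architectures and reading their losses needs $(\kappa+o(1))^m$ training runs in the worst case. Exhaustive search is therefore worst-case optimal up to a constant factor.
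\end{abstract}

\section{Introduction}

Knowing that a target function is invariant under a group $G$ does not tell us which invariant network to use. Different weight-sharing patterns give different function classes, and one would like to choose among them automatically. Agrawal and Ostrowski \cite{AO22} described the options completely for $G$-invariant shallow ReLU networks ($G$-SNNs), with $G$ a finite group of $m\times m$ orthogonal matrices. Their irreducible architectures correspond to those pairs of subgroups of $G$ that pass an admissibility test. They also found all inclusions, or network morphisms, between these architectures. As future work, they proposed a greedy neural architecture search (NAS) along the morphisms, helped by shortcuts called topological tunnels.

Two questions decide how useful such a description can be. First, how large is the space? The number of subgroup pairs is unbounded already for $m=2$, and it reaches $2^{\Theta(m^2)}$ for permutation groups \cite{Pyb}. Computations in \cite[Supp.~C]{AO22} show that many pairs fail the test, and the authors ask what can be said about the survivors as $G$ varies. Second, does the structure of the space allow a search to skip most of it?

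Thm.~\ref{thm:count} answers the first question: at most $C^m$ pairs survive, for every finite $G$, and exponential growth does occur. Thm.~\ref{thm:land} answers the second in the negative. For every $G$, the morphisms are the only constraint on how the architectures can be ranked by a dataset. Together these give the worst-case number of training runs for NAS (Cor.~\ref{cor:search}). Neither morphisms, nor tunnels, nor any refinement of the classification can improve on exhaustive search by more than a constant factor.

The closest results to Thm.~\ref{thm:count} come from geometry and group theory. Fujioka \cite{Fuj} bounds the number of extremal subsets of an Alexandrov space. Applied to $S^{m-1}/G$, this bounds the number of orbit types by some function of $m$. For the isolated singular points of a compact flat orbifold, Perelman's adaptation of an argument of Danzer and Gr\"unbaum gives the bound $2^m$ \cite{DG,Leb}, and we use that argument in one step. For permutation groups, counting all set partitions gives $m^{(1-o(1))m}$, while an exponential bound is known for conjugacy classes of elements \cite{KR}. We know of no earlier exponential bound on orbit types, even for permutation groups.

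Thm.~\ref{thm:land} is modeled on the theorem of Cover and Van Campenhout \cite{CV} that feature subsets can be ranked in any monotone order. Its proof uses the classical fact that mixed differences annihilate sums of ridge functions \cite{DS,BP}. Pacini et al.\ \cite{Pac} use differential operators in a similar way to compare classes of shallow equivariant networks. Work following \cite{AO22} has treated deep architectures \cite{AO23} and the question of when equivariance forces layerwise equivariance \cite{BK,Sha}. Kiani et al.\ \cite{Kia} prove statistical query lower bounds for learning under particular groups. Our lower bounds concern the choice of architecture, apply to every group, and hold even if each training run finds a global optimum.

Sec.~\ref{sec:space} recalls the classification in geometric form, and Sec.~\ref{sec:main} states our results. Sec.~\ref{sec:ex} gives two examples, Sec.~\ref{sec:rem} discusses the proof and the scope of the bounds, and Sec.~\ref{sec:con} concludes. The proofs are in the supplementary material.

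\section{Architecture space}\label{sec:space}

\subsection{Preliminaries}

All groups acting on the input are finite, logarithms are to base $2$, and constants in $O(\cdot)$ are absolute. Let $G\leq \mathrm{O}(m)$. Given $K\leq H\leq G$ with $|H:K|\leq 2$, let $\chi:H\to\{\pm1\}$ be the character with kernel $K$, and put
\[ V_{HK}=\{w\in\RR^m: hw=\chi(h)w\text{ for all }h\in H\}. \]
The pair is \emph{admissible} if $V_{HK}\neq0$ and the pointwise stabilizer of $V_{HK}$ is $K$. By \cite[Thms.~1 and 4]{AO22}, the irreducible $G$-SNN architectures correspond to the conjugacy classes $\alpha=(H,K)^G$ of admissible pairs. We call these simply \emph{architectures} and write $V_\alpha=V_{HK}$ for a representative. The \emph{type} of $\alpha$ is $|H:K|$ and its \emph{width} is $n(\alpha)=|G:H|$. The \emph{regular} architecture has $H=K=1$.

A \emph{channel} of $\alpha$ is a function
\[ x\mapsto\sum_{g\in G}\relu(\ip{gw}{x}+b),\qquad w\in V_\alpha, \]
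where $b\in\RR$ for type 1 and $b=0$ for type 2. Up to an affine term, a channel needs at most $n(\alpha)$ hidden neurons. A network with $c$ channels is a linear combination of $c$ channels plus an invariant affine function. We write $\cF_\alpha$ for the vector space of networks with any number of channels.

By \cite[Thm.~5]{AO22}, there is a network morphism $\alpha\into\beta$ iff some representatives satisfy $H_\beta\leq H_\alpha$ and $K_\beta=H_\beta\cap K_\alpha$. This is a partial order, and a proper morphism at least doubles the width. A \emph{tunnel} joins two architectures with the same $H$ \cite[Sec.~5.3]{AO22}.

\subsection{Architectures and flats}

A \emph{flat} of a real or complex representation $V$ of $G$ is the fixed space $V^H$ of a subgroup $H$. Let $\nu(G,V)$, or $\nu(G)$ for a matrix group, be the number of $G$-orbits of flats. A generic vector of a flat has the same stabilizer as the flat has pointwise. Hence $\nu(G,V)$ is also the number of \emph{orbit types}, that is, of conjugacy classes of stabilizers of vectors. It is unchanged by complexification.

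\begin{lemma}\label{lem:flats}
Let $G\leq\mathrm O(m)$.
\begin{enumerate}
\item An architecture is determined by its type and the $G$-orbit of $V_\alpha$, and $V_\alpha$ is a flat of the group $\pm G$. The type 1 architectures correspond exactly to the orbits of nonzero flats of $G$.
\item We have $\alpha\into\beta$ iff $V_\alpha\subseteq gV_\beta$ for some $g\in G$ and the type of $\alpha$ is at least that of $\beta$. In this case every channel of $\alpha$ is a channel of $\beta$.
\end{enumerate}
\end{lemma}

\section{Counting and searching $G$-SNNs}\label{sec:main}

\subsection{The counting theorem}

Let $T(m)$ be the supremum of $\nu(G)$, and $A(m)$ the supremum of the number of architectures, over all finite $G\leq\mathrm O(m)$.

\begin{thm}\label{thm:count}
There is an absolute constant $C$ such that:
\begin{enumerate}
\item Every finite subgroup of $\mathrm{GL}_m(\CC)$ has at most $C^m$ orbit types on $\CC^m$.
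\item $T(m)-1\leq A(m)\leq 2T(m)$. The limit $\kappa=\lim_{m\to\infty}A(m)^{1/m}$ exists, and $2<17^{1/4}\leq\kappa\leq C$.
\end{enumerate}
\end{thm}

The first lemma in the proof also bounds the part of the space that fits within a width budget.

\begin{prop}\label{prop:width}
Every finite $G\leq \mathrm O(m)$ has at most $16n^2m^{1+\log n}$ architectures of width at most $n$.
\end{prop}

The exponent of $m$ is optimal whenever $n$ is a power of $2$ (Sec.~\ref{sec:sign}).

\subsection{Loss landscapes}

A \emph{dataset} is a finitely supported probability distribution on $\RR^m$, with a real label $y(x)$ at each point of the support. We require these points to lie in distinct $G$-orbits, so that the labels come from an invariant target. Let $L_c(\alpha)$ be the infimum of the mean squared error over networks with $c$ channels of $\alpha$. Here $c\in\{1,2,\ldots,\infty\}$, and $c=\infty$ means all of $\cF_\alpha$. By Lemma~\ref{lem:flats}, the loss cannot increase along a morphism. The next theorem is a converse.

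\begin{thm}\label{thm:land}
Let $G$ be any finite orthogonal group.
\begin{enumerate}
\item For every architecture $\alpha$ there is a dataset with labels $\pm1$ such that, for all $c$, we have $L_c(\beta)<1$ if $\alpha\into\beta$ and $L_c(\beta)=1$ otherwise.
\item List all architectures as $\alpha_1,\ldots,\alpha_N$ in any order such that $\alpha_i\into\alpha_j$ implies $i\leq j$. There is a dataset with $L_c(\alpha_1)>\cdots>L_c(\alpha_N)$ for all $c$.
\item Let $\ell$ be any function from the type 1 architectures to $[0,1]$ that does not increase along morphisms and vanishes on the regular architecture. There is a dataset on which $L_\infty=\ell$ for type 1 and $L_\infty=1$ for type 2.
\end{enumerate}
\end{thm}

\subsection{The lower bound}

A \emph{search} is a randomized algorithm that knows $G$ and has unlimited computing power. It accesses the dataset through \emph{training runs}: it names an architecture and receives its loss. Runs may be chosen adaptively, and at the end the search outputs an architecture. Greedy search along morphisms and tunnels is a special case.

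\begin{cor}\label{cor:search}
Let $G\leq\mathrm O(m)$, and consider a search making at most $q$ training runs.
\begin{enumerate}
\item Fix $c$, and allow only architectures of width at most $n$ to be trained or output. Suppose $M\geq1$ of these are maximal under $\into$. Then $M$ runs suffice to minimize $L_c$, and on some dataset the search succeeds with probability at most $(q+1)/M$.
\item Allow all architectures, and suppose $N_1\geq2$ of them have type 1. Fix $0<\lambda\leq 1/(2|G|)$. On some dataset, the search minimizes $L_\infty(\alpha)+\lambda n(\alpha)$ with probability at most $(q+1)/(N_1-1)$.
\end{enumerate}
In the worst case over $G\leq\mathrm O(m)$, the number of runs needed to solve (b) with probability $1/2$ is therefore $\Theta(A(m))=(\kappa+o(1))^m$.
\end{cor}

\section{Examples}\label{sec:ex}

\subsection{The group of sign changes}\label{sec:sign}

Let $G$ consist of all diagonal matrices with entries $\pm1$. Its flats are the coordinate subspaces. Each nonempty $S\subseteq\{1,\ldots,m\}$ gives a type 1 architecture of width $2^{|S|}$ and a type 2 architecture of width $2^{|S|-1}$. There are thus $2^{m+1}-2$ architectures, although $G$ has at least $2^{\lfloor m^2/4\rfloor}$ subgroups.

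Under the budget $n=2^j$ with $j<m$, the $\binom{m}{j+1}$ type 2 architectures of width $n$ are maximal. Suppose $j\leq m^{o(1)}$, which includes all polynomial budgets. Then Prop.~\ref{prop:width} and Cor.~\ref{cor:search}(a) show that the worst-case cost of budgeted search is
\[ m^{(1+o(1))(1+\log n)}\ \text{training runs}. \]

Greedy search can also stall almost anywhere. In Thm.~\ref{thm:land}(c), take $\ell(S)=\lambda(2^m-2^{|S|})-\delta(S)$ with $\lambda=2^{-m-1}$. Let $\delta(S)=0$ when $m-|S|$ is even, and let $\delta$ take distinct values in $(0,\lambda/2]$ otherwise. The penalized loss then has at least $2^{m-1}-1$ strict local minima with respect to tunnels and one-step morphisms in either direction. Only one of them is global.

\subsection{The extraspecial group of order 32}\label{sec:extra}

A reflection group has at most $2^m$ orbit types, since every orbit meets a closed chamber. Other groups have more. Let $E\leq\mathrm O(4)$ consist of the products $P\otimes Q$ of two $2\times2$ signed permutation matrices. Every square in $E$ is $\pm I$, so a subgroup with a nonzero fixed vector consists of $I$ and commuting involutions.

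The noncentral involutions form nine conjugacy classes $\{\pm P\}$, which give nine orbits of planes. Up to signs they form six maximal commuting sets, each of size three. Each such triple has four common eigenlines, which $E$ permutes transitively. Together with $0$ and $\RR^4$, this gives $\nu(E)=17>2^4$. The direct power $E^r\leq\mathrm O(4r)$ has $17^r$ orbit types.

\section{Remarks}\label{sec:rem}

\subsection{Why the count is exponential}

Every flat is the fixed space of about $\log m$ group elements, so groups of small order have few flats. A group can be large in two ways that require further arguments. It may contain a large diagonal subgroup, which we handle by a volume argument on a torus. It may also involve large alternating groups. Then there can be $m^{\Omega(m)}$ flats, and we must show that conjugation collapses them.

For this we prove a relative bound for permutation groups (Prop.~\ref{prop:perm}), in which each step of a chain of block systems is charged only for the points that it identifies. The relative form lets us change the chain when an alternating group acts diagonally on a few blocks. If it acts diagonally on many blocks, it contributes little to the order of the group. The classification of finite simple groups enters through two quoted results, of Mar\'oti \cite{Mar} and Green \cite{Gre}.

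\subsection{Scope of the lower bounds}

Cor.~\ref{cor:search} counts training runs. It does not cover algorithms that inspect the data directly, and the datasets we construct are large. Part (a) holds for a single channel. It also holds if training returns the fitted weights, provided that the zero network is returned whenever it is optimal. Part (b) uses unrestricted channels, so its penalty measures the width per channel. We prescribe exact loss values only for type 1. For both types together, we prescribe the ranking.

\section{Conclusion}\label{sec:con}

The admissibility test of \cite{AO22} always cuts the search space down to singly exponential size, and to quasi-polynomial size under a polynomial width budget. In the worst case, a search must train a constant fraction of that many architectures. Guarantees for faster NAS will therefore need assumptions on the data, or more access to it than loss values provide. We have not determined $\kappa$, and our proof gives no useful numerical upper bound on it. It would also be interesting to know whether Thm.~\ref{thm:count}(a) holds for all compact groups.

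\appendix
\part*{Supplementary Material}

\section{Architecture space}

\begin{proof}[Proof of Lemma~\ref{lem:flats}]
\textbf{(a)} The group $K$ is the pointwise stabilizer of $V_\alpha$. For type 2, $H\setminus K$ is then the set of all elements acting as $-1$ on $V_\alpha$. So the type and $V_\alpha$ determine the pair. Also, $V_\alpha$ is the fixed space of $\{\chi(h)h:h\in H\}\leq\pm G$. A nonzero flat of $G$ with pointwise stabilizer $K$ equals $V_{KK}$, which gives the last claim.

\textbf{(b)} The condition for a morphism says that $H_\beta\leq H_\alpha$ and that $\chi_\alpha$ restricts to $\chi_\beta$. It implies $V_\alpha\subseteq V_\beta$ and the inequality of types. Conversely, suppose these two hold. Each $h\in H_\beta$ acts on $V_\alpha$ as $\chi_\beta(h)$. By the description of the pair in (a), $h\in H_\alpha$ and $\chi_\alpha(h)=\chi_\beta(h)$. The claim about channels follows from their definition.
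\end{proof}

\section{The counting theorem}

\subsection{Random generators}

The following lemma is an elementary relative of the results in \cite{AR,GM}.

\begin{lemma}\label{lem:half}
Let a finite group $H$ act linearly on a real or complex space $V$ of dimension $m$. Let $H'$ be generated by $t$ independent uniform elements of $H$. Then
\[ \mathbb E\big[\dim V^{H'}-\dim V^H\big]\leq 2^{-t}m. \]
In particular, $V^H$ is the common fixed space of some $\lfloor\log m\rfloor+1$ elements of $H$.
\end{lemma}
\begin{proof}
Choose an invariant inner product and pass to $(V^H)^\perp$, on which the average of $H$ is zero. Let $U$ be a subspace with orthogonal projection $P_U$, and let $U_h=\{u\in U:hu=u\}$. Extending an orthonormal basis of $U_h$ to one of $U$ gives
\[ \operatorname{Re}\operatorname{tr}(P_Uh)\geq\dim U_h-(\dim U-\dim U_h). \]
The left side has mean zero, so $\mathbb E\dim U_h\leq\frac12\dim U$. Apply this $t$ times.
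\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:width}]
If $n(\alpha)\leq n$, then $\{\chi(h)h:h\in H\}$ has index at most $2n$ in $\pm G$. It therefore suffices to count the flats $F$ of $\pm G$ whose pointwise stabilizer has index at most $2n$.

Draw $t=\lceil\log m\rceil+1$ independent uniform elements of $\pm G$. With probability at least $(2n)^{-t}$ they all fix $F$ pointwise. Given this, their common fixed space is $F$ with probability at least $1/2$, by Lemma~\ref{lem:half}. These last events are disjoint for distinct $F$. Hence there are at most $2(2n)^t\leq8n^2m^{1+\log n}$ such flats, and each carries at most two architectures.
\end{proof}

\subsection{Permutation groups}

Write $\Omega/H$ for the partition of a finite set $\Omega$ into $H$-orbits. For a surjection $\phi:\Omega\to\Sigma$ of finite $G$-sets, let $\nu(G,\phi)$ be the number of $G$-orbits on the set of partitions
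\[ \{\Omega/H:\ H\leq G,\ \Sigma/H=\Sigma/G\}. \]

\begin{prop}\label{prop:perm}
There is an absolute constant $C_0$ such that $\nu(G,\phi)\leq C_0^{|\Omega|-|\Sigma|}$ for all $G$ and $\phi$.
\end{prop}

We use Mar\'oti's bound \cite{Mar}: a primitive group of degree $l$ that does not contain $A_l$ has order less than $50\,l^{\sqrt l}$. We also need two lemmas on alternating groups. The first is standard.

\begin{lemma}\label{lem:grid}
Let $G\leq\Sym(\Omega)$ be transitive, with a system of $k$ blocks of size $l\geq7$. Suppose that a block stabilizer induces at least $A_l$ on its block, and that the kernel $N$ of the action on blocks is nontrivial. Then $k=r\mu$ and $\Omega$ is a disjoint union of $r$ grids, each with $l$ rows and $\mu$ columns, such that:
\begin{enumerate}
\item The columns are the given blocks. The rows and the grids also form block systems.
\item For each grid, $G$ contains a copy of $A_l$ that permutes its rows naturally and fixes all points outside it.
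\item $|N|\leq 2^k(l!)^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
On each block, $N$ induces a nontrivial normal subgroup of $A_l$ or $S_l$, which therefore contains $A_l$. So the normal subgroup $L=N\cap A_l^k\supseteq[N,N]$ of $G$ projects onto each factor $A_l$. By Scott's lemma \cite{Sco}, such a subgroup is a direct product of full diagonal copies of $A_l$, indexed by the parts of a partition of the $k$ factors. Since $G$ permutes these parts transitively, they have a common size $\mu$.

All automorphisms of $A_l$ come from $S_l$. Hence the support of each diagonal copy is an $l\times\mu$ grid on which it permutes the rows. Two points lie in the same row iff they have the same stabilizer in $L$, so the rows form a block system. Finally, $|N:L|\leq2^k$.
\end{proof}

\begin{lemma}\label{lem:tall}
Let $G\leq\Sym(\Omega)$ be transitive with two nested block systems: \emph{cells} of size $b\geq7$, and \emph{clusters} consisting of $l\geq b^5$ cells. Suppose that, for each cluster, the subgroup preserving every cell outside it induces at least $A_l$ on the cells inside it. Then the partitions $\Omega/H$, with $H\leq G$ transitive on the cells, lie in at most $2^{|\Omega|}$ orbits of $G$.
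\end{lemma}
\begin{proof}
Fix a cluster $\Xi$ with cells numbered $0,\ldots,l-1$. Let $Y$ be the group induced on $\Xi$ by its stabilizer. Let $R$ be the group of elements of $G$ that fix every point outside $\Xi$, regarded as a normal subgroup of $Y$.

\textbf{Step 1: elements of small support.} Let $J$ be a set of $b+1$ cells of $\Xi$. Let $G_J$ consist of the elements that preserve every cell outside $J$ and permute $J$ evenly. It maps onto the simple group $\operatorname{Alt}(J)$, whose order exceeds $b!$. The kernel of $G_J$ on any one cell outside $J$ is normal of index at most $b!$, so it also maps onto $\operatorname{Alt}(J)$. If two normal subgroups map onto $\operatorname{Alt}(J)$, then so does their commutator, and hence their intersection. Thus every even permutation of $J$ is induced by an element fixing all points outside the cells of $J$.

\textbf{Step 2: coordinates.} For $1\leq i<l$, let $J_i=\{0\}\cup\{i,\ldots,i+b-1\}$, where the second set is read cyclically in $\{1,\ldots,l-1\}$. Choose $g_i$ supported on $J_i$ and taking cell $0$ to cell $i$. Let $\Delta$ be cell $0$, and identify cell $i$ with $\Delta$ through $g_i$. This embeds $Y$ in $\Sym(\Delta)\wr S_l$.

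We now use Bochert's classical commutator computation. If $J_i\cap J_j=\{0\}$, then $g_ig_jg_i^{-1}g_j^{-1}$ acts by
\[ x\mapsto g_ix\mapsto g_jx\mapsto x\qquad(x\in\Delta) \]
and fixes all other points. It is therefore the element $(0\ i\ j)$ of the top group $S_l$. For each $i$, the condition fails for at most $2b-1$ values of $j$. Since $l-1>4b$, the pairs satisfying it form a connected graph. The corresponding $3$-cycles generate $A_l$, so $R$ contains the subgroup $A_l$ of the top group.

\textbf{Step 3: the action within cells.} Consider the elements of $R\cap\Sym(\Delta)^l$ with at most three nontrivial coordinates, and let $D$ be the set of all their coordinates. Conjugating by $A_l$, we can place a given $d\in D$ in any position, with the other nontrivial coordinates confined to any two other positions. It follows that $D$ is a group.

Write an element of $Y$ as $y=(y_i)_i\,\pi$ with $\pi\in S_l$. Conjugation by $y$ shows that each $y_i$ normalizes $D$. For $\sigma\in A_l$ we have
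\[ y(\pi^{-1}\sigma\pi)y^{-1}\sigma^{-1}=\big(y_i\,y_{\sigma^{-1}(i)}^{-1}\big)_i\in R. \]
Taking $\sigma$ to be a $3$-cycle gives $y_iy_j^{-1}\in D$ for all $i,j$. Thus all $y_i$ lie in one coset of $D$, and $y\mapsto y_0D$ is a homomorphism $Y\to N_{\Sym(\Delta)}(D)/D$.

\textbf{Step 4: counting.} Let $H$ be transitive on the cells. It has at most $b$ orbits, so $\Omega/H$ is described by a coloring with $b$ colors. On $\Xi$ this is a tuple $(\omega_0,\ldots,\omega_{l-1})$ of colorings of $\Delta$. The stabilizer of $\Xi$ in $H$ preserves the coloring and is transitive on the $l$ cells. By Step 3, the classes $D\omega_i$ therefore run through a single orbit of a subgroup of $N_{\Sym(\Delta)}(D)/D$, each with the same multiplicity.

The multiset of these classes is determined by $\omega_0$ and a subgroup of $\Sym(\Delta)$. Every such subgroup has at most $\log b!$ generators, so there are at most $b^b2^{b^4}$ multisets. Given the multiset, use $A_l$ to put the classes in one of at most two standard orders. For each $i\geq2$, use an element of $R$ supported on cells $0,1,i$ to move $\omega_i$ to a chosen representative of its class. At most $b^{2b}$ possibilities remain for $\omega_0,\omega_1$. So the colorings of $\Xi$ that occur lie in at most
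\[ 2^{1+b^4}b^{3b}\leq2^{b^5}\leq2^l \]
orbits of $R$. The groups $R$ for different clusters act independently, and multiplying over the clusters proves the lemma.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:perm}]
We use induction on $|\Omega|-|\Sigma|$, for all groups at once. If $\phi$ is injective on every $G$-orbit, then $\nu(G,\phi)=1$. This covers the base case.

\textbf{Refinement.} Let $\psi:\Omega\to\Omega'$ be any surjection of $G$-sets. Suppose the partitions $\Omega'/H$, for the subgroups $H$ counted by $\nu(G,\phi)$, lie in at most $a$ orbits. Conjugate $H$ so that $\Omega'/H$ is a chosen representative, and let $G'$ be the subgroup preserving each of its parts. Then $H\leq G'$ and $\Omega'/H=\Omega'/G'$. Hence
\begin{equation}\label{eq:refine}
\nu(G,\phi)\leq a\max_{G'\leq G}\nu(G',\psi).
\end{equation}
In particular, the induction step is complete if $\phi$ is a composition of two non-bijective surjections of $G$-sets.

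We can factor $\phi$ by first collapsing each orbit onto its image, one orbit at a time, and then identifying the images that coincide. So we may assume that exactly one orbit is collapsed, that no orbits are identified, and that the nontrivial fibers are minimal blocks. Every other $G$-orbit is a single $H$-orbit and can be discarded.

Replacing $G$ by its image, we now have a transitive group $G\leq\Sym(\Omega)$ with $k$ minimal blocks of size $n\geq2$. Put $m=nk$. We must count the partitions $\Omega/H$ with $H$ transitive on the blocks. Such an $H$ has at most $n$ orbits. Since $m-k\geq m/2$, any bound $2^{O(m)}$ that is independent of $C_0$ will suffice. Let $X$ be the primitive group induced on the first block.

\textbf{Case 1: $n<7$, or $X$ does not contain $A_n$.} Then $\log|X|=O(\sqrt n\log n)$. The restriction of $\Omega/H$ to the first block is the orbit partition of a subgroup of $X$. Lemma~\ref{lem:half}, applied to the permutation representation, leaves at most $|X|^{1+\log n}$ choices for it. On each other block, the coloring by $H$-orbits is transported from the first block by a bijection induced by $G$, for which there are $|X|$ choices. The total is at most $|X|^{k+\log n}=2^{O(m)}$.

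In the remaining cases, $n\geq7$ and $X\geq A_n$. Extend the given blocks to a maximal chain of block systems
\[ \Omega=\Omega_0\to\Omega_1=\Sigma\to\cdots\to\{\mathrm{pt}\}. \]
Let $l_j$ be the fiber size of $\Omega_j\to\Omega_{j+1}$, and let $b_j=m/|\Omega_j|$. Let $N_j$ be the kernel of the map from the group induced on $\Omega_j$ to the group induced on $\Omega_{j+1}$. Call level $j$ \emph{gridded} if Lemma~\ref{lem:grid} applies to it, and in that case let $\mu_j$ be the number of columns per grid.

\textbf{Case 2: level $0$ is gridded and $\mu_0\leq n/2$.} Let $r=k/\mu_0$, and let $\Omega'$ be the set of the $rn$ rows. Since $H$ is transitive on the grids, each $H$-orbit on $\Omega'$ has equally many rows in every grid. These numbers form a composition of $n$, with at most $2^n$ choices. Given the composition, each copy of $A_n$ has at most two orbits on the colorings of its rows. So the partitions $\Omega'/H$ lie in at most $2^{n+r}$ orbits. As $rn-k\geq rn/2>0$, we may apply the induction hypothesis to $\Omega\to\Omega'$. For $C_0\geq16$, Eq.~\ref{eq:refine} gives
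\[ \nu(G,\phi)\leq2^{n+r}C_0^{m-rn}\leq C_0^{m-k}. \]

\textbf{Case 3: some level $j\geq1$ is gridded and $l_j\geq(b_j\mu_j)^5$.} Take as cells and clusters the preimages in $\Omega$ of the rows and grids of that level. Each cell has size $b_j\mu_j\geq7$ and is a union of the original blocks, so $H$ is transitive on the cells. Lemma~\ref{lem:tall} gives the bound $2^m$.

\textbf{Case 4: none of the above.} We show that $G$ has small order. Let $j\geq1$. If level $j$ is not gridded, then either $N_j=1$ or the primitive group on a fiber has order $2^{O(l_j)}$. In both situations $\log|N_j|=O(m/b_j)$. If it is gridded, then Lemma~\ref{lem:grid}(c) and $l_j<(b_j\mu_j)^5$ give
\[ \log|N_j|\leq\frac{m}{b_j}+\frac{m\log l_j}{b_j\mu_j}
\leq\frac{m}{b_j}+\frac{5m\log b_j}{b_j}. \]
At level $0$, either $N_0=1$ or $\mu_0>n/2$, so $\log|N_0|\leq k+2k\log n$. Since $b_j\geq2^{j-1}n$ for $j\geq 1$, summing over all levels yields
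\[ \log|G|=O\!\left(\frac{m\log n}{n}\right). \]

We also have $k\geq n/2$. Indeed, either $k\geq\mu_0>n/2$, or $G$ embeds in $S_k$ and $k!\geq n!/2$. Apply Lemma~\ref{lem:half} to $\RR^\Omega$ with $t=\lceil\log n\rceil$. It shows that $H$ has a subgroup with $t$ generators and at most $n+k\leq3k$ orbits. The partition $\Omega/H$ is determined by these generators and a coloring of their orbits with $n$ colors. There are thus at most
\[ |G|^t\,n^{3k}=2^{O(m\log^2n/n)}=2^{O(m)} \]
partitions. Choosing $C_0$ large enough for Cases 1, 3, and 4 completes the induction.
\end{proof}

\subsection{Linear groups}

The next lemma is the flat case of Perelman's bound \cite{DG,Leb}. We include its short proof.

\begin{lemma}\label{lem:torus}
Let a finite group act by isometries on a flat torus of dimension $a$. The points that are isolated fixed points of their own stabilizers lie in at most $2^a$ orbits.
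\end{lemma}
\begin{proof}
Lift the action to a crystallographic group $\Gamma$ on $\RR^a$. Let $p_1,\ldots,p_N$ be lifts of such points from distinct orbits, and let $P=\bigcup_i\Gamma p_i$. Each $q\in P$ is the only fixed point of its stabilizer $\Gamma_q$, so it is the centroid of every $\Gamma_q$-orbit. Let $D_i$ and $B_i$ be the Voronoi cells of $p_i$ with respect to $\Gamma p_i$ and $P$, respectively. For $x\in D_i$ and $q\in P$,
\[ \|x-p_i\|^2\leq\frac1{|\Gamma_q|}\sum_{\gamma\in\Gamma_q}\|x-\gamma p_i\|^2=\|x-q\|^2+\|p_i-q\|^2. \]
So $q$ lies outside the open ball with diameter $[p_i,x]$. It follows that $\frac12(p_i+D_i)\subseteq B_i$. If $\rho_i$ is the density of $\Gamma p_i$, then $\rho_i\operatorname{vol}D_i=1$, and hence $1=\sum_i\rho_i\operatorname{vol}B_i\geq2^{-a}N$.
\end{proof}

We use the following result of Green \cite[Prop.~4.2]{Gre}. Let $d$ be sufficiently large, and let $X\leq\mathrm U(d)$ be a finite primitive group whose image in $\mathrm{PGL}_d(\CC)$ has order at least $e^{d/\ln d}$. Then $X$ has a normal subgroup $A_n$ with $n=\Omega(d/\log^4d)$.

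Call a $d$-dimensional complex representation \emph{small} if its image in $\mathrm{PGL}_d(\CC)$ has order at most $2^{c_1d/\log(2d)}$, where $c_1$ is a sufficiently large absolute constant. Abelian normal subgroups of primitive groups are scalar. By Jordan's theorem, we can therefore choose $c_1$ so that all primitive representations below any fixed dimension are small.

\begin{lemma}\label{lem:embed}
Every irreducible complex representation $V$ of a finite group $G$ embeds in a representation of dimension at most $2\dim V-1$ that is induced from a small representation of a subgroup.
\end{lemma}
\begin{proof}
We use induction on $m=\dim V$, and we may assume that $V$ is faithful. If $V$ is small, there is nothing to prove. If $V$ is induced from a representation of dimension $d<m$, apply the induction hypothesis to that representation and induce. The result has dimension at most $(m/d)(2d-1)\leq2m-1$.

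Otherwise $V$ is primitive, $m$ is large, and $G$ has a normal subgroup $A_n$ with $n=\Omega(m/\log^4m)$. For large $n$, the only nontrivial irreducible representation of $A_n$ of degree below $n(n-3)/2$ is the standard one, of degree $n-1$ (see \cite[App.~A]{Gre}). By Clifford's theorem and primitivity, $V|_{A_n}$ is a sum of $\mu$ copies of it. Thus $m=(n-1)\mu$, and $2\mu<n$ since $m$ is large.

The group $G$ permutes the $n$ point stabilizers of $A_n$ transitively by conjugation. Let $G_1$ be the normalizer of one of them, $A_{n-1}$. It has index $n$ and preserves the $\mu$-dimensional space $V^{A_{n-1}}$. Let $W$ be an irreducible $G_1$-constituent of this space. By Frobenius reciprocity, $V$ embeds in $\Ind_{G_1}^GW$. Applying the induction hypothesis to $W$ and inducing gives dimension at most
\[ n(2\mu-1)=2m+2\mu-n\leq2m-1.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:induced}
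If $V$ is induced from a small representation of a subgroup of $G$, then $\nu(G,V)\leq2^{O(\dim V)}$.
\end{lemma}
\begin{proof}
Write $V=W_1\oplus\cdots\oplus W_k$, where $G$ permutes the summands transitively and $\dim W_i=d$. Let $X$ be the image in $\mathrm{PGL}(W_1)$ of the stabilizer of $W_1$.

\textbf{Step 1: transitive subgroups.} We first count the nonzero flats $V^H$ with $H$ transitive on the summands. Let $H_1$ be the stabilizer of $W_1$ in $H$, and let $E=W_1^{H_1}$. Choose $h_i\in H$ with $h_iW_1=W_i$. Then
\[ V^H=\Big\{\sum_ih_iv:\ v\in E\Big\}. \]
By Lemma~\ref{lem:half}, $E$ is an intersection of at most $1+\log d$ eigenspaces of elements of $X$. This leaves at most $(d|X|)^{1+\log d}=2^{O(d)}$ choices for $E$. Up to multiplication by roots of unity, $G$ induces $|X|$ maps $W_1\to W_i$. So, after $|X|^k=2^{O(dk)}$ further choices, we have fixed injective maps $s_i:E\to W_i$ with $h_i|_E=z_is_i$, where each $z_i$ lies in the unit circle $\TT$. The flat is then
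\[ F_z=\Big\{\sum_iz_is_iv:\ v\in E\Big\}, \]
which depends only on the class of $z$ in the flat torus $\TT^k/\TT$.

Let $Q$ be the subgroup of those $g\in G$ for which $gs_i=\lambda_is_{\pi(i)}$ for all $i$, for some permutation $\pi$ and some $\lambda_i\in\TT$. It acts isometrically on $\TT^k/\TT$ by $(gz)_{\pi(i)}=\lambda_iz_i$, and $gF_z=F_{gz}$. If $h\in H$ permutes the summands by $\pi$, then $hh_i=h_{\pi(i)}$ on $E$. Hence $H\leq Q$ and $H$ fixes $z$. Since $H$ is transitive, it fixes no nonzero vector in the tangent space $\RR^k/\RR(1,\ldots,1)$. By Lemma~\ref{lem:torus}, the points $z$ that occur lie in at most $2^{k-1}$ orbits of $Q$. Including the zero flat, we have at most $2^{O(dk)}$ orbits of flats in this step.

\textbf{Step 2: all subgroups.} Apply Prop.~\ref{prop:perm} to the map from $\{1,\ldots,k\}$ to a point. After conjugation, the orbit partition $I_1,\ldots,I_s$ of $H$ on the summands is one of at most $C_0^k$ representatives. Let $G^{(0)}\geq H$ be the subgroup preserving each $I_a$. We have $V^H=\bigoplus_aF_a$, where $F_a$ is the fixed space of $H$ in $\bigoplus_{i\in I_a}W_i$.

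Step 1 applies to $G^{(0)}$ acting on the summands in $I_1$, because smallness passes to subgroups. Conjugating within $G^{(0)}$, we make $F_1$ one of $2^{O(d|I_1|)}$ representatives. Let $G^{(1)}$ be its stabilizer in $G^{(0)}$. This group still contains the conjugated $H$, so we can repeat the argument with $I_2$, and so on. The total is at most $C_0^k\prod_a2^{O(d|I_a|)}=2^{O(dk)}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:count}]
\textbf{(a)} A subrepresentation has no more orbit types than the whole representation. So Lemmas~\ref{lem:embed} and~\ref{lem:induced} give a constant $C$ with $\nu(G,V)\leq C^{\dim V}$ whenever $V$ is irreducible. The stabilizer of $(v_1,v_2)\in V_1\oplus V_2$ is the stabilizer of $v_2$ in $G_{v_1}$. Hence
\[ \nu(G,V_1\oplus V_2)\leq\nu(G,V_1)\max_{G'\leq G}\nu(G',V_2). \]
Induction on the dimension, for all groups at once, proves (a) with the same $C$.

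\textbf{(b)} By Lemma~\ref{lem:flats}, the group $G$ has at least $\nu(G)-1$ architectures of type 1, and at most $2\nu(\pm G)$ architectures in all. This gives the two inequalities. Orbit types multiply under direct products acting on direct sums, so $T(m+m')\geq T(m)T(m')$. By Fekete's lemma, $T(m)^{1/m}$ converges to its supremum $\kappa$, and $A(m)^{1/m}$ has the same limit. Part (a) gives $\kappa\leq C$, and Sec.~\ref{sec:extra} gives $\kappa\geq17^{1/4}$.
\end{proof}

\section{Loss landscapes and the lower bound}

\subsection{Two constructions}

For vectors $u_1,\ldots,u_s$ and $I\subseteq\{1,\ldots,s\}$, write $u_I=\sum_{i\in I}u_i$. Suppose we are given subspaces $F_1,\ldots,F_s$ and finitely many vectors $w$ lying in none of them. We can choose $u_i\in F_i^\perp$ with $\ip{w}{u_i}\neq0$ for all these $w$. After scaling the $u_i$ by rapidly increasing factors, the $2^s$ numbers $\ip{w}{u_I}$ are distinct for each $w$. We call such $u_i$ \emph{adapted} to the subspaces and vectors. If $v$ lies in some $F_i$, then pairing the sets $I$ that differ only in $i$ gives
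\begin{equation}\label{eq:diff}
\sum_I(-1)^{|I|}\varphi(\ip{v}{z+u_I})=0\qquad\text{for all }\varphi:\RR\to\RR\text{ and }z\in\RR^m.
\end{equation}

Each construction below is a finite set of points with labels $\pm1$, depending on a base point $z$ in a nonempty open set. When we combine several, we choose their base points jointly outside finitely many proper affine subspaces, and we call such a choice \emph{generic}. The points will have the form $a(z+u_I)$ with $a>0$ and distinct $u_I$. Hence a generic choice puts all points in distinct $G$-orbits. Orthogonality refers to the counting measure on the points of a construction.

\begin{lemma}\label{lem:one}
Let $\cU$ be a nonempty, upward closed set of type 1 architectures. There is a construction with the following properties.
\begin{enumerate}
\item Its labels are orthogonal to $\cF_\beta$ for every $\beta\notin\cU$, of either type, and to all affine functions.
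\item In a generic union of constructions containing it, for every $\alpha\in\cU$ and each of its points $x$, some $f\in\cF_\alpha$ equals $1$ at $x$ and $0$ at all other points of the union.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_1,\ldots,F_s$ be all the spaces $gV_\beta$ with $\beta\notin\cU$ of type 1. By Lemma~\ref{lem:flats}(b), none of them contains $V_\alpha$ for $\alpha\in\cU$. So we can choose nonzero $w_\alpha\in V_\alpha\setminus\bigcup_iF_i$ and adapted vectors $u_i$. For $a\in\{1,2,3,4\}$, give the point $a(z+u_I)$ the label $\epsilon_a(-1)^{|I|}$, where $\epsilon=(1,-1,-1,1)$.

\textbf{(a)} Since $\sum_a\epsilon_a=\sum_aa\epsilon_a=0$, the labels are orthogonal to constants and to all positively homogeneous functions of degree one. This covers affine functions and type 2 channels. Eq.~\ref{eq:diff}, applied for each $a$, covers the channels of type 1 architectures outside $\cU$.

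\textbf{(b)} Let $w=w_\alpha$ and $x=a(z+u_I)$. We claim that $\ip{w}{x}\neq\ip{w'}{x'}$ for every other pair $(w',x')$ with $w'\in Gw$ and $x'$ in the union. Equality is a nontrivial affine condition on the base points, unless $x'=a'(z+u_J)$ belongs to the same construction and $aw=a'w'$. In that case $a=a'$ and $w=w'$, because $\|w\|=\|w'\|$. Adaptedness then forces $I=J$, proving the claim.

Let $\varphi$ be a sufficiently narrow hat function with value $1$ at $\ip{w}{x}$. It is a linear combination of three shifted ReLUs. So $f=\sum_{w'\in Gw}\varphi(\ip{w'}{\cdot})$ lies in $\cF_\alpha$ and has the required values.
\end{proof}

\begin{lemma}\label{lem:needle}
For every architecture $\alpha$, there is a construction whose labels are orthogonal to $\cF_\beta$ unless $\alpha\into\beta$, but are not orthogonal to some channel of $\alpha$.
\end{lemma}
\begin{proof}
If $\alpha$ has type 1, apply Lemma~\ref{lem:one} to $\cU=\{\beta:\alpha\into\beta\}$. The space $\cF_\alpha$ interpolates the labels, while the affine functions are orthogonal to them. So some channel is not orthogonal to them.

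Let $\alpha$ have type 2. Let $F_1,\ldots,F_s$ consist of two copies of the zero space and all the spaces $gV_\beta$ for which $\alpha\into\beta$ fails. By Lemma~\ref{lem:flats}(b), we can choose $w\in V_\alpha\setminus\bigcup_iF_i$ and adapted vectors $u_i$. Give the point $z+u_I$ the label $(-1)^{|I|}$. The orthogonality claim follows from Eq.~\ref{eq:diff}, and from $s\geq2$ for the affine functions.

Since $-w\in Gw$, the channel with weight $w$ is a positive multiple of $\sum_{w'\in Gw}|\ip{w'}{\cdot}|$. The inner product of this sum with the labels is
\[ \Psi(z)=\sum_{w'\in Gw}\psi_{w'}(\ip{w'}{z}),\qquad
\psi_{w'}(t)=\sum_I(-1)^{|I|}\,\big|t+\ip{w'}{u_I}\big|. \]
Each $\psi_{w'}$ has compact support, since $s\geq2$. The function $\psi_w$ is nonzero because its kinks are distinct, and $\psi_{-w}(-t)=\psi_w(t)$. Choose $z$ with $\psi_w(\ip{w}{z})\neq0$. Move it far along a generic direction in $w^\perp$, so that all terms with $w'\neq\pm w$ vanish. Then $\Psi(z)\neq0$, and by continuity this holds on an open set of base points.
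\end{proof}

\subsection{Proofs of the theorem and corollary}

\begin{proof}[Proof of Thm.~\ref{thm:land}]
\textbf{(a)} Put the uniform distribution on the points from Lemma~\ref{lem:needle}. A network orthogonal to the labels has loss at least $1$, and the zero network attains this. If $\alpha\into\beta$, then some channel of $\beta$ is not orthogonal to the labels, and a suitable multiple of it has loss below $1$.

\textbf{(b)} Take a generic union of the constructions from Lemma~\ref{lem:needle} for $\alpha_1,\ldots,\alpha_N$, with the uniform distribution. Let $y_j$ be the labels of the $j$th construction, extended by zero. Use the labels $y=\sum_jB^jy_j$, where $B$ is large. If $j>i$, then $y_j$ is orthogonal to $\cF_{\alpha_i}$. So every $f\in\cF_{\alpha_i}$ satisfies
\[ \|y\|^2-\|f-y\|^2=2\Big\langle f,\sum_{j\leq i}B^jy_j\Big\rangle-\|f\|^2\leq\Big\|\sum_{j\leq i}B^jy_j\Big\|^2. \]
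On the other hand, choose a channel $f_i$ of $\alpha_i$ with $\ip{f_i}{y_i}\neq0$. Its best multiple has loss $\|y\|^2-\ip{f_i}{y}^2/\|f_i\|^2$, and $\ip{f_i}{y}$ is a polynomial of degree $i$ in $B$. For large $B$, the quantity $\|y\|^2-L_c(\alpha_i)$ thus lies between two positive multiples of $B^{2i}$, with factors independent of $B$ and $c$. Taking $B$ large enough gives the ranking.

\textbf{(c)} For $\theta\in[0,1)$, the set $\cU_\theta=\{\alpha:\ell(\alpha)\leq\theta\}$ is nonempty and upward closed. Take a generic union of one construction from Lemma~\ref{lem:one} for each distinct set $\cU$ that occurs. Give that construction mass equal to the length of $\{\theta:\cU_\theta=\cU\}$, spread uniformly over its points.

On a construction with $\alpha\notin\cU$, every $f\in\cF_\alpha$ has mean squared error at least $1$, by Lemma~\ref{lem:one}(a). By Lemma~\ref{lem:one}(b), a single $f\in\cF_\alpha$ vanishes on all such constructions and fits all the others exactly. Hence $L_\infty(\alpha)$ is the length of $\{\theta:\alpha\notin\cU_\theta\}$. This is $\ell(\alpha)$ for type 1 and $1$ for type 2.
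\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:search}]
\textbf{(a)} The loss does not increase along morphisms, so it suffices to train the maximal architectures. For the lower bound, choose a maximal $\alpha_*$ uniformly at random and use its dataset from Thm.~\ref{thm:land}(a). Within the budget, $\alpha_*$ has loss below $1$. Every other architecture has loss $1$, attained by the zero network.

Fix the random bits of the search, and run it with all answers equal to $1$. It names at most $q+1$ architectures, including its output. If $\alpha_*$ is not among them, then the actual run is identical and fails. Averaging gives success probability at most $(q+1)/M$ on one of the datasets.

\textbf{(b)} Choose $\alpha_*$ uniformly among the $N_1-1$ non-regular architectures of type 1, and let
\[ \ell(\alpha)=\lambda\big(|G|-n(\alpha)\big)-\tfrac{\lambda}{2}\,\mathbf 1[\alpha=\alpha_*]. \]
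Proper morphisms strictly increase the width, so Thm.~\ref{thm:land}(c) applies. On the resulting dataset, the penalized loss is $\lambda|G|-\lambda/2$ at $\alpha_*$. It is $\lambda|G|\leq1/2$ at every other type 1 architecture, and it exceeds $1$ for type 2. Answers at architectures other than $\alpha_*$ do not depend on $\alpha_*$. The argument in (a) therefore gives the bound $(q+1)/(N_1-1)$.

Finally, some $G\leq\mathrm O(m)$ has $N_1\geq T(m)-1$. For this group, success probability $1/2$ requires
\[ q\geq\frac{T(m)}2-2\geq\frac{A(m)}4-2. \]
Exhaustive search uses at most $A(m)$ runs for every group, and $A(m)=(\kappa+o(1))^m$ by Thm.~\ref{thm:count}.
\end{proof}

\end{document}
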